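# Unbounded Response Variability from Weak Synapses in the Mean-Field Theory of Balanced Networks with Equal Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spike counts in the self-consistent mean-field theory of a balanced network of excitatory and inhibitory leaky integrate-and-fire neurons, all with the same threshold. Numerical work has suggested that the Fano factor increases with synaptic strength and that weak synapses give regular firing. We prove that, for long counting windows, neither rule holds in general.

Let one population fire at a rate comparable to the inverse membrane time constant, and the other at a sufficiently low rate. Scaling the synapses onto the fast population by $s\to0$ leaves both mean rates unchanged, but makes the long-window Fano factor of the sparse population at least of order $1/s$. If all synapses are scaled by $J_s\to0$, while the low rate decreases as a suitable power of $1/\log(1/J_s)$, the lower bound is $J_s^{-1+o(1)}$. We also treat any fixed synaptic matrix with nonzero entries that gives unequal positive rates. At low input rates and in suitable exponentially long windows, the population-averaged Fano factor of the slower population is far larger at an exponentially small $J_s$ than at $J_s=1$. The bounds hold for every stationary solution, and we prove that such solutions exist.

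## 1 Introduction

Cortical neurons respond to repetitions of a stimulus with widely varying numbers of spikes. Theories of balanced excitation and inhibition [1–3] explain how a network can produce irregular firing by itself. It is harder to say how much variability it should produce. This matters because variance in excess of the expected amount is often assigned to slow changes in the state of the animal [4].

Lerchner, Ursta, Hertz, Ahmadi and Ruffiot [5], following [6], took up this question with a mean-field theory that determines the rates, their spread across neurons, and the firing autocorrelations together. In their numerical solutions the Fano factor $F$, the ratio of count variance to mean count, rose with the overall synaptic strength $J_s$. Weak synapses gave $F<1$ and strong ones $F>1$. They explained this by the position of the reset level relative to the membrane potential distribution.

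Later work improved the numerical schemes [7, 8] and developed Fokker–Planck and renewal approximations [9, 10]. In these random networks, large Fano factors have remained associated with strong coupling [11–13]. For perfect integrators, Wieland *et al* [12] found that $F$ switches from zero to infinity as the coupling passes a critical value. These studies rely on simulation or approximation, and they leave open whether weak synapses limit the variability of leaky neurons.

In this paper we show that they do not. For neurons with equal thresholds, we prove a lower bound on $F$ that diverges as the synapses become weaker, provided one population is fast and the other sparse (Theorem 1). We then prove that $F$ is not an increasing function of $J_s$ for the synaptic matrix used in [5], at low rates and in exponentially long windows (Theorem 2). Both results concern the full mean-field equations, with no white-noise or renewal approximation.

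The separate ingredients of the mechanism are known. A sum of independent spike trains keeps the spectral peaks of its components [14]. A spike threshold can extract the envelope of a narrow-band signal [15], and prescribed slow noise raises the Fano factor [16]. A weak-noise theory for tonically firing neurons with prescribed colored input is given in [17]. What we add is a proof that the self-consistency conditions force these effects to combine, together with bounds on the result.

## 2 Model and Methods

We use the network of [5]. It has two populations $a=1,2$ and an external population $b=0$ of Poisson neurons with rate $r_0$. A neuron receives on average $K_b$ inputs from population $b$, with connection probability $p_b<1$. Each synapse has strength $s_aJ_{ab}/\sqrt{K_b}$, where $J_{ab}\ne0$ and $0<s_a\le1$. Uniform scaling means $s_1=s_2=J_s$.

Time is measured in membrane time constants. The reset level is 0 and every threshold is 1. (The simulations in [5] added a 10% spread of thresholds, which we omit.)

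In the limit of large $K_b$, the population rates are fixed by the balance condition

$$\sum_{b=0}^2J_{ab}\sqrt{K_b/K_0}\;r_b=0,\qquad a=1,2,\tag{1}$$

which we assume has a unique solution, with $r_1,r_2>0$. The factors $s_a$ drop out of (1). The residual mean input takes whatever value produces these rates. From here on only $r_b$, $s_a$ and $w_{ab}=J_{ab}^2(1-p_b)$ matter, so either population may be the excitatory one.

### Stationary States

Let $N$ be the counting measure of a neuron's spike times $t_k$, and define its *trace*

$$Y(t)=\sum_{t_k\le t}e^{-(t-t_k)}.$$

The membrane potential is $1+V-Y$, where $V$ is the potential the neuron would have without resets, measured from threshold. Thus $V<Y$ at all times, and a spike occurs exactly when $Y(t-)=V(t)$.

Passing the mean-field currents of [5] through the membrane filter gives

$$V_a=m_a+s_aX_a,\qquad X_a(t)=\sqrt{Q_a}\,x+U_a(t)+G_{a1}(t)+G_{a2}(t).\tag{2}$$

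The four terms of $X_a$ are independent, centered, stationary and Gaussian:

- $x$ is a standard normal number that labels the neuron, and $Q_a=w_{a0}r_0^2+w_{a1}q_1+w_{a2}q_2$.
- $U_a$ is an Ornstein–Uhlenbeck process with covariance $\frac12w_{a0}r_0e^{-|t|}$.
- $G_{ab}$ has covariance $w_{ab}\Delta_b(t)$, where $\Delta_b=R_b-q_b$.

Write $\rho_a(x)=E[Y_a(0)\mid x]$ for the rate of neuron $x$. Self-consistency requires

$$E\rho_a(x)=r_a,\qquad E\rho_a(x)^2=q_a,\qquad EY_a(0)Y_a(t)=R_a(t)<\infty.\tag{3}$$

A *state* consists of numbers $m_a$ and jointly stationary inputs and spike trains that satisfy (2) and (3). We assume neither uniqueness nor decay of correlations. The Fano factors of one neuron and of a population are

$$F_a(x,T)=\frac{\operatorname{Var}(N_a(0,T]\mid x)}{\rho_a(x)T},\qquad \bar F_a(T)=\frac{E\operatorname{Var}(N_a(0,T]\mid x)}{r_aT}.$$

Statements about a particular $x$ apply to any stationary response to the input with that $x$. The "average neuron" of [5] is $x=0$.

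Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the quantities declared fixed, never on the state.

### The Single Neuron

A neuron started at time $t_0$ with trace $y\ge0$ fires at the times

$$t_{k+1}=\min\Big\{t\ge t_0:\ e^tV(t)\ge ye^{t_0}+\sum_{i=1}^ke^{t_i}\Big\},\qquad k\ge0.\tag{4}$$

Let $n_y[t_0,t]$ count these spikes up to time $t$, and put $n=n_1$. Unlike $N$, the count $n$ depends only on the input within the window. We have $N(t_0,t]=n_{Y(t_0)}[t_0,t]$.

**Lemma 1.**

(i) The count $n_y$ is nondecreasing in $V$ and nonincreasing in $y$, and $|n[t_0,t]-N(t_0,t]|\le1+Y(t_0)$.

(ii) A unit interval $I$ contains no spikes if $\sup_IV<0$, and at most $1+e\sup_IV$ otherwise.

(iii) With $Z(t)=\sup_{t'\le t}e^{-(t-t')}V(t')^+$, we have $Z\le Y\le Z+1$.

(iv) A stationary neuron with rate $\rho$ satisfies $\Pr(V(0)\ge\delta)\le\rho\,(1+\log(1/\delta))$ for $0<\delta\le1$.

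*Proof.* Induction in (4) shows that raising $V$ or lowering $y$ delays no spike. It also shows that replacing $y$ by $y+j$, for an integer $j\ge0$, gives spike times $\tilde t_k\le t_{k+j}$. This proves (i). For (ii), apply (4) to the last spike in $I$.

In (iii), the lower bound follows from $Y(t)\ge e^{-(t-t')}Y(t')$. For the upper bound, $Y(t)=e^{-(t-t')}(V(t')+1)$ when $t'$ is the last spike.

For (iv), put $L=\log(1/\delta)$. If $V(0)\ge\delta$, then either there is a spike in $(-L,0]$ or $Y(-L)\ge1$. These events have probabilities at most $\rho L$ and $\rho$. ∎

Equating the mean decay of $f(Y)$ with its mean jumps gives, for any Lipschitz $f$ that is smooth on $(0,\infty)$,

$$E[Yf'(Y)]=E\sum_{0<t_k\le1}\big[f(V(t_k)+1)-f(V(t_k))\big].\tag{5}$$

### Gaussian Estimates

We use four standard facts [18–20].

**(G1)** *Concentration.* If the supremum $S$ of a Gaussian family with variances at most $\sigma^2$ is finite, then $\Pr(|S-ES|\ge y)\le2e^{-y^2/2\sigma^2}$.

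Since $Y(t)\ge e^{-t}Y(0)$ for $t\ge0$, we have $R_b(0)-R_b(t)\le R_b(0)|t|$. Hence $E(X(t)-X(0))^2\le2|t|\operatorname{Var}X(0)$, and the Sudakov–Fernique inequality gives $E\sup_{[0,1]}X\le C\sqrt{\operatorname{Var}X(0)}$. This bound also holds for the centered process left after conditioning on jointly Gaussian variables.

**(G2)** *Cameron–Martin formula.* On $[0,\ell]$, shifting $U_a$ by $\psi$ multiplies its law by $\exp(\langle\psi,U_a\rangle-\|\psi\|^2/2)$. Here $\langle\psi,U_a\rangle$ is linear in $\psi$ and is a centered Gaussian variable with variance

$$\|\psi\|^2=\frac1{w_{a0}r_0}\Big(2\psi(0)^2+\int_0^\ell(\psi'+\psi)^2\,dt\Big).$$

Its covariance with $U_a(t)$ is $\psi(t)$.

**(G3)** *Comparison* [20]. Let $(X,X')$ be a Gaussian vector with given laws for $X$ and for $X'$. If $f,g$ are coordinatewise nondecreasing and of polynomial growth, then $Ef(X)g(X')$ is nondecreasing in the cross-covariances.

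This extends to the counts $n$ and their time integrals. Indeed, let $V_k$ be the linear interpolation of $V$ at mesh $2^{-k}$, plus $1/k$. Hölder continuity gives $V\le V_k\le V+2/k$ eventually. Then $n(V_k)\to n(V)$ by (4), and Lemma 1(ii) gives domination.

**(G4)** *Hypercontractivity.* If a function $f$ of a standard normal variable has orthonormal Hermite coefficients $\hat f_k$, then $\sum_k2^{-k}\hat f_k^2\le\|f\|_{3/2}^2$.

**Lemma 2.** Fix $M$. Suppose $r\le1$, and that $w_{ab}\le M$ and $r_b\le Mr$ for all $a,b$. Then every state satisfies

$$R_a(0)\le Cr,\qquad e^{-1/r_a}-Cs_a/r_a\le m_a\le r_a.\tag{6}$$

Each moment of $Y_a(0)$, and of the count in a unit interval, is bounded by a constant.

*Proof.* Lemma 1(iii) gives $m_a\le EZ\le r_a$ and $EY^2\le2r_a+EZ^2$. Let $B$ bound the values $R_b(0)$ entering the input, so that $\operatorname{Var}V(0)\le C(r+B)$. From $EZ^2\le(EZ)^{2/3}(EZ^4)^{1/3}$ and (G1),

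$$EY^2\le Cr+Cr^{2/3}(r+B)^{2/3}.\tag{7}$$

Taking $B=\max_bR_b(0)$ gives $B\le Cr$. The moment bounds follow from Lemma 1(ii) and (G1).

These also show that the mean of $V$ at spike times is at most $m_a+Cs_a/r_a$. Apply (5) to $f(y)=\log(y+\delta)$, use Jensen's inequality, and let $\delta\to0$:

$$1\ge r_a\log\Big(1+\frac1{m_a+Cs_a/r_a}\Big).$$

This gives the lower bound on $m_a$. ∎

### Existence of States

**Proposition 3.** A state exists for all positive $r_b$, $w_{ab}$ and $s_a\le1$.

*Proof.* Choose $B$ large enough to exceed the right side of (7) with $r=1$. Let $\mathcal R$ be the set of pairs $(R,q)$ such that $q\ge0$, $R-q$ is a covariance function, $R(0)\le B$, and $R(0)-R(t)\le B|t|$. This set is convex, and it is compact under locally uniform convergence. A point of $\mathcal R^2$ and a number $m$ specify an input (2).

Call a joint law of input and spikes *causal* if, at each time, the future increments of the Brownian motion driving $U$ are independent of $x$, the entire processes $G$, and the past of $U$ and $N$, taken together. Mixtures of causal laws are causal, and so are their stationary weak limits. By Lemma 1(ii), responses with bounded $m$ form a tight family with uniformly bounded moments.

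We first check that a stationary limit of causal responses obeys the firing rule. Using Skorokhod's representation and a subsequence, assume that almost surely $V_k\to V$ locally uniformly, $N_k\to N$ vaguely, and $Y_k(0)\to Y(0)$. At each fixed time $V\le Y$ almost surely. Equality at time 0 has probability zero. Otherwise the Brownian increment would force a spike in $(0,t]$ with probability bounded below as $t\to0$, since the other increments are $O(\sqrt t)$ in $L^2$. This would contradict $EN(0,t]=O(t)$.

So there is an initial interval without spikes. By Lemma 1(i), for each $\varepsilon>0$ the count $N_k(0,t]$ eventually lies between the counts $n_{Y(0)}[0,t]$ for the two inputs $V(t')\pm\varepsilon(1-e^{-t'})$. These shifts add a constant drift to the Brownian motion. As $\varepsilon\to0$, the laws of the two counts therefore converge to that of the unshifted count. Being monotone in $\varepsilon$, the counts converge almost surely. Hence $N$ obeys (4).

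It follows that stationary causal responses exist: start the neuron at a time uniform in $[-2k,-k]$ and take a subsequential limit.

By Lemma 1(i), all stationary responses to a given input have the same $\rho(x)=\lim_TE[n[0,T]\mid x]/T$. This is a nondecreasing function of $m+s\sqrt Q\,x$. By Lemma 1(ii) and (iii), it runs from 0 to $\infty$ with at most linear growth. Its Gaussian average is thus continuous and strictly increasing in $m$, so exactly one $m$ gives the rate $r_a$. The same estimates bound this $m$ uniformly on $\mathcal R^2$.

Assign to each point of $\mathcal R^2$ the output pairs (3) of all stationary causal responses with the correct rates. By (7) these lie in $\mathcal R^2$. They form a nonempty convex set, because $R$ is affine in the law and $q$ depends only on the input. The graph is closed by the limit argument above. Here the convergence of $q$ follows from Helly's theorem, since the functions $\rho(x)$ are monotone and bounded in $L^4$.

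A correspondence with these properties on a compact convex subset of a locally convex space has a fixed point [21]. That fixed point is a state. ∎

## 3 Results

### A Sparse Population Coupled to a Fast One

**Theorem 1.** For each $M\ge1$ there are $c,C,r_*>0$ with the following property. Suppose that $r_0$, $r_2$ and all $w_{ab}$ lie in $[1/M,M]$, and that

$$r_1\le r_*,\qquad \exp(-r_1^{-c})\le s_1\le1,\qquad s_2\le r_1^C.$$

Then in every state, for all $|x|\le c\sqrt{\log(1/r_1)}$ and all $T\ge r_1^{-C}$,

$$F_1(x,T)\ge r_1^C\,\frac{T}{s_2T+\log T}.\tag{8}$$

The same bound holds for $\bar F_1(T)$. In particular, $\liminf_{T\to\infty}F_1(x,T)\ge r_1^C/s_2$.

The range of $x$ includes the average neuron, and it omits a fraction of the population that vanishes with $r_1$. If we hold everything else fixed and let $s_2\to0$, no synapse grows and neither population rate changes, yet the Fano factor diverges.

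For an example with uniform scaling, take $K_0=K_1=4K_2$, $r_0=1/2$ and

$$J_{11}=\tfrac12,\quad J_{21}=1,\quad J_{12}=J_{22}=-2,\quad J_{10}=1-r_1,\quad J_{20}=1-2r_1.$$

The recurrent weights are among those used in [5], and (1) gives the rates $r_1$ and $r_2=1/2$. With $s_1=s_2=J_s\to0$ and $r_1=(\log(1/J_s))^{-1/c}$, we obtain

$$\liminf_{T\to\infty}F_1(0,T)\ge\frac1{J_s\,(\log(1/J_s))^{C/c}}.\tag{9}$$

To prove the theorem, we show that population 2 produces a narrow spectral line. We then show that the rate of population 1 responds to the amplitude of this line, although the input carries very little information about that amplitude. A Cramér–Rao inequality turns these two facts into a lower bound on the variance.

#### The spectral line

Consider population 2 and drop its index. Lemma 2, with $r=1$, gives $c\le m\le C$. Put

$$\omega_0=\frac{2\pi}{\log(1+1/m)},\qquad z(t)=Y(t)^{-i\omega_0},$$

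with $z=0$ if the neuron never fires. Between spikes, $z'=i\omega_0z$. Since $(m+1)^{i\omega_0}=m^{i\omega_0}$, the jump of $z$ at a spike has size at most $C|V-m|$. Therefore

$$\|z(t)-e^{i\omega_0t}z(0)\|_2\le Cs_2,\qquad0\le t\le1.$$

Squaring and averaging over $t$ shows that the spectral measure $\nu$ of $z$ satisfies

$$\int\min\{1,(\omega-\omega_0)^2\}\,\nu(d\omega)\le Cs_2^2.$$

Next, (5) with $f(y)=y^{1+i\omega_0}$ gives

$$(1+i\omega_0)\,E[Y\bar z]=r_2m^{i\omega_0}+O(s_2).$$

Let $\Pi$ be the spectral projection of the time shifts onto $[\omega_0-\eta,\omega_0+\eta]$, with $\eta\le1$. Since $|z|\le1$,

$$c\le|E[Y\bar z]|\le\|\Pi Y\|_2+\|Y\|_2\|(1-\Pi)z\|_2\le\|\Pi Y\|_2+Cs_2/\eta.$$

Choose $\eta$ to be a large constant times $s_2$. Then the spectral measure of $R_2$ has mass at least $c$ in this band. The band excludes zero, so the same holds for $\Delta_2$.

We can therefore split $G_{12}$ into two independent stationary parts. One of them, $A$, has its spectrum in $\pm[\omega_0-\eta,\omega_0+\eta]$ and has variance $\beta\ge c$.

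#### The distance to threshold

We turn to population 1. Let $c_0\le1/2$ denote the small constant in the hypotheses, to be chosen below. Put $\Lambda=\log(1/r_1)$ and $L=1+\log(1/s_1)\le2r_1^{-c_0}$. Write

$$V=s_1(\tilde X-h(x)),\qquad\tilde X=U+G_{11}+G_{12},\qquad h(x)=-m_1/s_1-\sqrt{Q_1}\,x.$$

The variance $v$ of $\tilde X$ lies in $[c,C]$.

Applied to the whole population, Lemma 1(iv) gives $\Pr(X(0)\ge h(0)+1)\le Lr_1\le2r_1^{1/2}$. Lemma 1(ii) gives $r_1\le C\Pr(\sup_{[0,1]}X\ge h(0))^{1/2}$. Hence $h(0)$ is of order $\sqrt\Lambda$. For small $c_0$ and $|x|\le c_0\sqrt\Lambda$, it follows that

$$c\sqrt\Lambda\le h(x)\le C\sqrt\Lambda,$$

with constants independent of $c_0$.

Fix such an $x$, write $h=h(x)$, and condition on $x$ from now on. Since $h>0$, the moment bounds of Lemma 2 remain valid. By Lemma 1(iv), the rate $\rho=\rho_1(x)$ satisfies

$$\rho\ge cL^{-1}e^{-(h+2)^2/2v}\ge r_1^{C_1}\tag{10}$$

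for a constant $C_1$.

#### Information about the amplitude

For a functional $f$ of the input on $[0,\ell]$, with polynomial growth in the supremum norm, define

$$\mathcal Df=\frac d{d\lambda}Ef(\tilde X+\lambda A)\Big|_{\lambda=0}=E[f\,\langle A,U\rangle].$$

The second expression is (G2), applied conditionally on $A$. The first shows that $\mathcal D$ is invariant under time shifts and unaffected by enlarging the window. We claim that for $\ell\ge2$,

$$(\mathcal Df)^2\le C(\eta\ell+\log\ell)\operatorname{Var}f.\tag{11}$$

Expand $A=\sum_i\sqrt{\mu_i}\,a_ie_i$, where $\mu_1\ge\mu_2\ge\dots$, the $a_i$ are independent standard normal variables, and the $e_i$ are orthonormal for the norm in (G2). With $\xi_i=\langle e_i,U\rangle$ we have $\langle A,U\rangle=\sum_i\sqrt{\mu_i}\,a_i\xi_i$. Rotate to

$$\zeta_i=\frac{\sqrt{\mu_i}\,a_i+\xi_i}{\sqrt{1+\mu_i}},\qquad\zeta_i'=\frac{a_i-\sqrt{\mu_i}\,\xi_i}{\sqrt{1+\mu_i}}.$$

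The $\zeta_i'$ are independent of the $\zeta_i$ and of $\tilde X$ on the window. Averaging over them gives

$$\mathcal Df=E\Big[f\sum_i\frac{\mu_i}{1+\mu_i}(\zeta_i^2-1)\Big].$$

For every $d$, the sum has mean zero and variance at most $2d+2\sum_{i>d}\mu_i$. Moreover, $\sum_{i>d}\mu_i$ is at most the mean squared distance from $A$ to any fixed $d$-dimensional subspace.

Take the span of $t^j\cos\omega_0t$ and $t^j\sin\omega_0t$ for $0\le j\le k$, where $k=\lceil e^2\eta\ell+\log\ell\rceil$. For $|\omega-\omega_0|\le\eta$ and $0\le t\le\ell$, the Taylor polynomial of degree $k$ approximates $e^{i(\omega-\omega_0)t}$ and its derivative to within $(\eta\ell)^k/k!\le1/\ell$. By the spectral representation of $A$, the mean squared distance is at most $C$. With $d=2k+2$, the Cauchy–Schwarz inequality gives (11).

#### Sensitivity to the amplitude

Put $D(\ell)=\mathcal Dn[0,\ell]$. We first bound it when $\ell\ge2$ and $\eta\ell$ is small.

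Let $\alpha\in\mathbb R^2$ consist of $A(0)$ and $A'(0)$, each normalized to unit variance. These two variables are independent. Regress $A$ on them, writing $A(t)=\alpha\cdot\phi(t)+A^\perp(t)$. On $[0,\ell]$ the process

$$A(t)-A(0)\cos\omega_0t-A'(0)\,\omega_0^{-1}\sin\omega_0t$$

and its derivative have variance at most $C\eta^2\ell^2$, by the spectral representation. Regression minimizes these variances, so the same holds for $A^\perp$. In particular, $E\|A^\perp\|^2\le C\eta^2\ell^3$.

The quantity $E[f\langle\alpha\cdot\phi,U\rangle]$ is the derivative of $Ef$ under a dilation of $\alpha$. It therefore equals $E[f(|\alpha|^2-2)]$. For $n=n[0,\ell]$, which has $\|n\|_2\le C\ell$, we obtain

$$D(\ell)\ge En-3E\big[n\,\mathbf 1_{|\alpha|^2\le3}\big]-C\eta\ell^{5/2}.$$

Given $\alpha$ with $|\alpha|^2\le3$, the process $\tilde X$ has bounded mean and variance at most $v-\beta/2$ throughout the window. By Lemma 1(ii), (G1) and (10), its expected count in each unit interval is at most

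$$Ce^{-(h-C)^2/(2v-\beta)}\le CLe^{-ch^2}\rho\le Cr_1^{c_1-c_0}\rho.$$

Here $c_1>0$ does not depend on $c_0$, and we choose $c_0<c_1$. Since $En\ge\rho\ell-C$ by Lemma 1(i), for small $r_1$ we have

$$D(\ell)\ge\tfrac12\rho\ell-C-C\eta\ell^{5/2}.\tag{12}$$

We pass to long windows by doubling. By Lemma 1(i), the difference $n[0,2\ell]-n[0,\ell]-n[\ell,2\ell]$ has $L^2$ norm at most $C$. So (11) gives $|D(2\ell)-2D(\ell)|\le C\sqrt\ell$ for every $\ell\ge2$. Summing a geometric series,

$$\Big|\frac{D(2^j\ell)}{2^j\ell}-\frac{D(\ell)}\ell\Big|\le\frac C{\sqrt\ell}\qquad\text{for all }j\ge0.\tag{13}$$

Let $\ell_0=r_1^{-3C_1}$ and require $s_2\le r_1^{6C_1}$. Every $T\ge\ell_0$ equals $2^j\ell$ for some $\ell\in[\ell_0,2\ell_0)$. Combining (10), (12) and (13) gives $D(T)\ge\rho T/4$. Then (11) yields

$$\operatorname{Var}n[0,T]\ge\frac{c\,\rho^2T^2}{s_2T+\log T}.\tag{14}$$

The right side is at least $c\rho^2T\ge cr_1^{-C_1}$, which is large. Replacing $n$ by $N$ changes the standard deviation by at most $C$, so (14) also holds for $N(0,T]$, with a smaller $c$.

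Dividing by $\rho T$ and using (10) proves (8). Averaging (14) over $|x|\le1$ proves the bound for $\bar F_1$. ∎

### A Fixed Synaptic Matrix

In the example leading to (9), the external weights were tuned to separate the two rates. At low rates this is unnecessary, because any ratio other than 1 is enough.

**Theorem 2.** Fix the $w_{ab}>0$ and the ratios of $r_0,r_1,r_2$, labeling the populations so that $\kappa_0=r_1/r_2<1$. Let $s_1=s_2=J_s$ and write $r=r_1$. Fix $\kappa$ and $\gamma$ with

$$\kappa_0<\kappa<1,\qquad0<\gamma<\kappa-\kappa_0,$$

and let $T=e^{\gamma/r}$.

(a) There is a constant $C$ such that, for all sufficiently small $r$, every state with $J_s=e^{-\kappa/r}$ has $\bar F_1(T)\ge r^CT$.

(b) For every $k$ and all sufficiently small $r$, every state with $J_s=1$ has $\bar F_1(T)\le r^kT$.

Thus, at the same rates and in the same window, weakening all synapses raises the Fano factor by more than any power of $1/r$. Any other fixed $J_s$ could be used in (b), by absorbing it into the $w_{ab}$.

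The weights in [5] are $J_{11}=J_{20}=\epsilon$, $J_{21}=J_{10}=1$ and $J_{12}=J_{22}=-2g$. For $0<\epsilon<1$ and $K_0=K_1=4K_2$, equation (1) gives an excitatory rate $r_0$ and an inhibitory rate $(1+\epsilon)r_0/g$. The theorem therefore covers every positive $g\ne1+\epsilon$. At their values $\epsilon=1/2$, $g=1$, any $\gamma<1/3$ can be attained.

In the proof, $\Lambda=\log(1/r)$, and a quantity is *negligible* if it is $O(r^k)$ for every $k$. By Lemma 2, the variance of each $X_a$ lies between $cr$ and $Cr$.

#### Weak synapses

By Lemma 1(iii) and (G1), both populations satisfy

$$\Pr(Y_a(t)>2)\le e^{-c/J_s^2}.\tag{15}$$

We first show that population 2 is nearly periodic. By (6), $\frac12e^{-\kappa_0/r}\le m_2\le r_2$. Hence $P=\log(1+1/m_2)$ lies between 1 and $1/r$.

Outside an event of probability $e^{-c/r^2}$, we have $|X_2|\le1/r$ on $[-3/r,3/r]$ and $Y_2(-3/r)\le2$. On that interval it then follows that

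$$|V_2/m_2-1|\le\delta:=2r^{-1}e^{-(\kappa-\kappa_0)/r}.$$

There must be a spike in $(-3/r,0]$, since otherwise $Y_2(0)<V_2(0)$. Each spike in the interval leaves the trace at $1+m_2+O(\delta)$, and consecutive spikes are $P+O(\delta)$ apart.

On this event, $N_2(0,2P]\ge1$ and $N_2(0,P]\le2$. Taking expectations gives $P\ge c/r$ and

$$q_2\le E\big[N_2(0,P]^2\big]/P^2\le Cr^2.$$

On the same event, $|Y_2(P)-Y_2(0)|\le C\delta$ unless a spike lies within $C\delta$ of time 0, which has probability at most $C\delta$. Thus $E|Y_2(P)-Y_2(0)|\le C\delta$. Stationarity, the triangle inequality and Hölder's inequality now give

$$E(Y_2(kP)-Y_2(0))^2\le C(k\delta)^{2/3}.$$

This is negligible uniformly for integers $0\le k\le T$, because $\gamma<\kappa-\kappa_0$.

Consequently $\|G_{12}(t+kP)-G_{12}(t)\|_2$ is negligible for these $k$. Also $R_2\ge0$, and $R_2(0)\ge r_2/2$ because $Y(t)^2\ge\sum_{t_k\le t}e^{-2(t-t_k)}$. So $G_{12}$ has variance at least $cr$, and all its covariances are at least $-Cr^2$.

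Fix an integer $j\ge1$ and $\varepsilon>0$ such that $(\kappa+1/j)^{-1}>1+2\varepsilon$. Call the multiples of $P/j$ in $[0,T]$ *grid times*. Let $\alpha$ be the sum $\sum_{i=0}^{j-1}G_{12}(iP/j)$, normalized to unit variance. The preceding estimates imply

$$\operatorname{Cov}(X_1(t),\alpha)\ge c\sqrt r\qquad\text{at every grid time }t.\tag{16}$$

A single Gaussian number therefore raises the input at all grid times at once.

Write $V_1=J_s(X_1-h)$. Lemma 1(ii) and (G1) give $h\le C\sqrt{r\Lambda}$, since otherwise the rate would be below $r$. For a large constant $C_2$, consider the event

$$\mathcal E=\{\alpha\ge C_2\sqrt\Lambda,\ \ |x|\le\sqrt\Lambda,\ \ \rho_1(x)\le(1+\varepsilon)r\}.$$

Markov's inequality and the independence of $\alpha$ and $x$ give $\Pr(\mathcal E)\ge r^C$.

Put $L=\kappa/r+\Lambda$, so that $e^{-L}=rJ_s$. By (15) and (16), each grid time $t$ satisfies

$$V_1(t)\ge2rJ_s\quad\text{and}\quad Y_1(t-L)\le2$$

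with conditional probability $1-o(1)$ given $\mathcal E$, uniformly in $t$. Since $V_1<Y_1$, these two inequalities force a spike in $(t-L,t]$.

One spike can serve at most $Lj/P+1$ grid times, and $[L,T]$ contains $(1-o(1))Tj/P$ of them. Therefore

$$E\big[N_1(0,T]\mid\mathcal E\big]\ge\frac{(1-o(1))\,T}{L+P/j}\ge(1+2\varepsilon)rT.$$

It follows that

$$E\operatorname{Var}(N_1(0,T]\mid x)=E\big(N_1(0,T]-\rho_1(x)T\big)^2\ge\Pr(\mathcal E)\,(\varepsilon rT)^2.$$

This proves (a).

#### Synapses of order one

For (b) we show that the correlations of both populations become negligible after a time $\Lambda^4$. Drop the population index, and write $V=X-h$ and $v=\operatorname{Var}X(0)$.

*Step 1: a first bound on the correlations.* Lemma 1(iv), with $\delta=r$, gives $h\ge(1-o(1))\sqrt{2v\Lambda}$. Call a unit interval *active* if $V\ge0$ somewhere in it. Suppose the correlations of $X$ between $k$ given unit intervals are at most $\theta\ge0$. Applying (G1) to the supremum of $X(t_1)+\dots+X(t_k)$, with one time in each interval, gives for fixed $k$

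$$\Pr(\text{all }k\text{ are active})\le r^{\,k/(1+(k-1)\theta)-o(1)}.\tag{17}$$

The process $U$ carries a fixed fraction of the variance, so $\theta\le1-c$ for intervals at distance at least 1. By (17) and Hölder's inequality, the mean product of the counts in two such intervals is at most $r^{1+c}$. Summing with exponential weights gives $R_b(t)\le r^{1+c}$ for $t\ge\Lambda^2$, since the remaining pairs of intervals have total weight $O(e^{-t})$.

The long-time average of a covariance function is nonnegative. Applying this to $\Delta_b$, we obtain

$$q_b\le r^{1+c},\qquad|\Delta_b(t)|\le r^{1+c}\quad(t\ge\Lambda^2).\tag{18}$$

We may therefore take $\theta=o(1)$ in (17) for intervals at least $\Lambda^2$ apart. Also, for $|x|\le\Lambda$ the static input is $o(\sqrt v)$, so a unit interval is active with conditional probability at most $r^{1-o(1)}$.

*Step 2: loss of memory.* Let $\ell=\Lambda^3$, and let $Y^*$ be the trace at time 0 of the neuron started at $-\ell$ with $y=1$. We claim that $\|Y(0)-Y^*\|_2$ is negligible.

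Fix $k$, and choose $k$ stretches of length $\Lambda^2$ in $[-\ell,0]$, mutually at least $2\Lambda^2$ apart. By (17), except with probability $r^{k-o(1)}$, we have $V<0$ throughout one of them. At its right endpoint $t_*$ both traces are then at most $\delta=e^{-\Lambda^2/2}$, apart from an event of negligible probability.

From $t_*$ on, both counts lie between $n_\delta[t_*,t](V)$ and $n_\delta[t_*,t](V+\delta)$, by (4). For each of the $k$ possible endpoints, (G2) shows that the expectations of these two bounds differ by at most $C\ell\delta\sqrt{\ell/r}$, which is negligible. The trace at time 0 of a neuron with trace $y$ at $t_*$ is

$$ye^{t_*}+n_y[t_*,0]-\int_{t_*}^0e^t\,n_y[t_*,t]\,dt.\tag{19}$$

Since $k$ is arbitrary and both traces have bounded moments, $E|Y(0)-Y^*|$ is negligible. Hölder's inequality gives the claim.

*Step 3: contraction.* As in (19), $Y^*=e^{-\ell}+f_1-f_2$, where $f_1=n[-\ell,0]$, $0\le f_2\le f_1$, and both $f_i$ are nondecreasing in $V$. They vanish unless the block contains an active interval. Conditionally on any $|x|\le\Lambda$, Step 1 and Hölder's inequality therefore give $\|f_i\|_{3/2}\le r^{2/3-o(1)}$.

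Let $H(t)=\max_b\sup_{t'\ge t}|\Delta_b(t')|$. Consider two blocks of length $\ell$ separated by at least $t\ge\ell$. Given $x$, their input cross-covariances have absolute value at most $H'=CH(t)+e^{-\ell}$.

By (G2), the input on each block is the sum of a constant $\sigma\xi$ and an independent remainder, where $\xi$ is standard normal and $\sigma^2=w_{a0}r_0/(\ell+2)$. Form two comparison laws by making the two remainders independent and giving the two variables $\xi$ correlation $\pm\theta$, with $\theta=H'/\sigma^2$. By (18), $\theta\le1/2$. The comparison laws have constant cross-covariances $\pm H'$.

Let $f$ be one of the $f_i$ on the first block, and $g$ one of their translates on the second. By (G3), $\operatorname{Cov}(f,g\mid x)$ lies between the two numbers $\sum_{k\ge1}(\pm\theta)^k\hat f_k\hat g_k$. Here the Hermite coefficients are those of the conditional means given $\xi$. By (G4),

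$$|\operatorname{Cov}(f,g\mid x)|\le2\theta\,\|f\|_{3/2}\|g\|_{3/2}\le r^{1/3-o(1)}H'.$$

The values $|x|>\Lambda$ contribute negligibly to the average over $x$. Together with Step 2 and self-consistency, this gives

$$H(t+\ell)\le r^{1/4}H(t)+\text{a negligible term},\qquad t\ge\ell.$$

Iterating any fixed number of times shows that $H(\Lambda^4)$ is negligible.

Finally, $N(0,T]=Y(T)-Y(0)+\int_0^TY\,dt$, so

$$\bar F_1(T)\le C\Lambda^4+C\,T\,H(\Lambda^4)/r.$$

For $T=e^{\gamma/r}$, the right side divided by $T$ is negligible. This proves (b). ∎

## 4 Discussion

The increase of the Fano factor with synaptic strength found in [5] cannot be extended to a general property of the mean-field equations. With equal thresholds and long windows it fails for the same synaptic matrix, at sufficiently low rates. Moreover, no bound on the synaptic strengths, however small, bounds the Fano factor uniformly over networks with bounded rates.

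How can weak synapses produce so much variability? A neuron with weak synapses and a high rate has to sit above threshold, and it fires almost periodically. The summed input from many such neurons is then nearly periodic too, with a random waveform that changes only slowly. A sparsely firing neuron responds to the peaks of this waveform. Weakening its own synapses does little to protect it, because the balance condition moves it correspondingly closer to threshold. Its rate thus acquires a random factor that persists for a long time. A white-noise approximation misses the effect, since the dynamic noise seen by population 1 would then not depend on $s_2$ at all.

Under the conditions of Theorem 1, equation (14) shows that for $r_1^{-C}\le T\le1/s_2$ the count variance is at least the squared mean count, up to a logarithm. Such growth is usually read as a sign of changing excitability, as in [4]. Here it arises from stationary Poisson input and neurons with a single time constant.

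In these windows the bounds are nearly optimal, because Lemma 2 gives $\bar F_1(T)\le CT/r_1$. In the example (9), therefore, $\bar F_1(1/J_s)=J_s^{-1+o(1)}$. In Theorem 2(a), likewise, $\bar F_1(T)=e^{(\gamma+o(1))/r}$. We have no matching upper bound as $T\to\infty$. One would require a lower bound on how fast the regular population loses its phase.

Our results do not conflict with the simulations in [5], which used short windows, moderate synapses and distributed thresholds. The theorems are asymptotic, and we have not estimated their constants. They also do not address the stability of the asynchronous state or the convergence of finite networks to it. We expect, but have not proved, that a spread of thresholds broadens the spectral line and cuts off the divergence. If so, the long-window variability of sparsely firing cells would be controlled in part by the heterogeneity of the fast cells that drive them.

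## References

[1] C. van Vreeswijk and H. Sompolinsky, *Neural Comput.* **10**, 1321 (1998).

[2] D. J. Amit and N. Brunel, *Network* **8**, 373 (1997).

[3] N. Brunel, *J. Comput. Neurosci.* **8**, 183 (2000).

[4] D. J. Tolhurst, J. A. Movshon and I. D. Thompson, *Exp. Brain Res.* **41**, 414 (1981).

[5] A. Lerchner, C. Ursta, J. Hertz, M. Ahmadi and P. Ruffiot, Response variability in balanced cortical networks, arXiv:q-bio/0402022.

[6] J. Hertz, B. Richmond and K. Nilsen, Anomalous response variability in a balanced cortical network model, arXiv:cond-mat/0202145.

[7] B. Dummer, S. Wieland and B. Lindner, *Front. Comput. Neurosci.* **8**, 104 (2014).

[8] R. F. O. Pena, S. Vellmer, D. Bernardi, A. C. Roque and B. Lindner, *Front. Comput. Neurosci.* **12**, 9 (2018).

[9] S. Vellmer and B. Lindner, *Phys. Rev. Research* **1**, 023024 (2019).

[10] A. van Meegen and S. J. van Albada, A microscopic theory of intrinsic timescales in spiking neural networks, arXiv:1909.01908.

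[11] S. Ostojic, *Nat. Neurosci.* **17**, 594 (2014).

[12] S. Wieland, D. Bernardi, T. Schwalger and B. Lindner, *Phys. Rev. E* **92**, 040901 (2015).

[13] E. Ullner, A. Politi and A. Torcini, Quantitative and qualitative analysis of asynchronous neural activity, arXiv:1912.09207.

[14] B. Lindner, *Phys. Rev. E* **73**, 022901 (2006).

[15] J. W. Middleton, A. Longtin, J. Benda and L. Maler, *Proc. Natl. Acad. Sci. USA* **103**, 14596 (2006).

[16] J. W. Middleton, M. J. Chacron, B. Lindner and A. Longtin, *Phys. Rev. E* **68**, 021920 (2003).

[17] T. Schwalger, F. Droste and B. Lindner, *J. Comput. Neurosci.* **39**, 29 (2015).

[18] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007).

[19] V. I. Bogachev, *Gaussian Measures* (American Mathematical Society, 1998).

[20] K. Joag-Dev, M. D. Perlman and L. D. Pitt, *Ann. Probab.* **11**, 451 (1983).

[21] I. L. Glicksberg, *Proc. Amer. Math. Soc.* **3**, 170 (1952).
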